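\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\rS}{\mathbf{S}}
\newcommand{\rx}{\mathbf{x}}
\newcommand{\ry}{\mathbf{y}}
\newcommand{\rz}{\mathbf{z}}
\newcommand{\ls}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\e}{\mathbb{E}}
\DeclareMathOperator*{\p}{\mathbb{P}}
\DeclareMathOperator{\median}{median}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

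\title{The Median of Three Interpolators in Regression:\\ A Short Counting Proof of Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
H{\o}gsgaard, Larsen and Zou proved that in realizable regression the pointwise median of three interpolators, each trained on its own $n$ examples, has expected cutoff loss $O(d_\gamma/n)$, where $d_\gamma$ is the $\gamma$-graph dimension. We prove this theorem in under a page, with the explicit bound $12d_\gamma/n$. The proof counts one random family of sets in two ways and integrates the resulting inequality. Beyond elementary probability it uses only the Sauer--Shelah lemma. It needs no disambiguation of partial concepts, no generalization bound for a single interpolator, and no concentration inequality. The same count also shows that the loss is $O((d_\gamma+\ln(1/\delta))/n)$ with probability at least $1-\delta$.
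\end{abstract}

\section{Introduction}

An \emph{interpolator} for a class $\cH\subseteq[0,1]^{\cX}$ is a rule that returns a member of $\cH$ fitting its training data exactly. A single interpolator can be a suboptimal learner, and a small amount of \emph{aggregation} is known to improve it. This paper gives a short explanation of why three interpolators are enough.

We work in the realizable regression model of \citet{attias23}. Examples come from a distribution $\cD$ whose labels are given by an unknown member of $\cH$, and for a tolerance $\gamma\in(0,1)$ a predictor $h$ is charged its \emph{cutoff loss}
\[
\ls_{\cD}^{\gamma}(h)=\p_{(\rx,\ry)\sim\cD}\bigl[|h(\rx)-\ry|>\gamma\bigr].
\]
The main theorem of \citet[Theorem~3.11]{HLZ26} says that the median of three independently trained interpolators has expected cutoff loss $O(d_\gamma/n)$. Their proof has four layers. They sharpen a bound of \citet{alon21} on disambiguations of partial concept classes. From it they derive a tail bound for one interpolator by symmetrization. They transfer that bound to conditional distributions, using a Chernoff bound and an integration of the tail. Finally, they split the domain into dyadic pieces and solve an implicit inequality for the mass of each piece. Our contributions are as follows.

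\paragraph{One double count proves the median-of-three bound.}
We replace the four layers by one counting inequality and one integral. The result, Theorem~\ref{thm:main}, has the same hypotheses as the original and gives the bound $12d_\gamma/n$. Appendices~\ref{sec:proofmain} and~\ref{sec:proofcount} contain the entire proof.

\paragraph{The same count gives a high-probability bound.}
\citet{HLZ26} bound the loss of the median only in expectation. Inserting our inequality into the moment method of \citet{RZ26} bounds it by $49(d_\gamma+\lceil\ln(1/\delta)\rceil)/n$ with probability at least $1-\delta$ (Theorem~\ref{thm:highprob}). The proof of Theorem~\ref{thm:main} does not use this extension.

\section{Related Work}

Votes of consistent classifiers were analyzed by \citet{simon15}, \citet{hanneke16} and \citet{larsen23}. \citet{AHLZ24} proved that a majority of three is optimal in expectation for binary classification, and \citet{AHV25} treated the multiclass case. \citet{RZ26} proved optimality with high probability in the binary case. We take two ideas from \citet{AHLZ24}: reducing the problem to the second moment of the pointwise error probability, and looking at level sets of that probability.

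These classification results do not directly apply to the cutoff loss. A prediction can be neither exact nor $\gamma$-far from the label, so the errors of $\cH$ form a partial concept class in the sense of \citet{alon21}. This is why \citet{attias23} and \citet{HLZ26} use disambiguation.

The closest precedent for our count is the $\eps$-net theorem for partial classes of \citet[Theorems~6 and~8]{BCT25}; see also \citet[Lemma~4.1]{AHMW26}. They apply the Sauer--Shelah lemma only to patterns that are defined on the whole sample, and they bound the expected number of such patterns from below by the binomial theorem. That idea is theirs, and our Lemma~\ref{lem:count} is a localized form of their count with a free parameter. A double count with the Sauer--Shelah lemma also appears in \citet[Lemma~2]{HS26}, where it bounds the leave-one-out mistakes of a bagging rule in robust classification. Exchanging examples with a ghost sample goes back to \citet{VC71}.

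The only proof of the regression theorem that we know of is the original one. A shorter one could be assembled from the works above, by inserting the net theorem of \citet{BCT25} into Lemma~3.1 of \citet{RZ26}. That route first turns a double count into a tail bound. It then applies the tail bound to the conditional distribution on a level set, averages over the number of examples in the set, compares the result with a reverse Markov inequality, and solves for the mass of the set. Our proof has none of these intermediate steps. They disappear because we count directly inside the level set and \emph{set the free parameter in the Sauer--Shelah estimate equal to the level}.

\section{Summary of Results}

All bounds are in terms of the following dimension, due to \citet{attias23}. The remaining conventions are in Appendix~\ref{sec:definitions}.

\begin{definition}[$\gamma$-graph dimension]\label{def:dimension}
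The class $\cH$ \emph{$\gamma$-graph shatters} a sequence $(x_1,\dots,x_k)$ with witness $h\in\cH$ if for each $K\subseteq[k]$ some $g\in\cH$ satisfies $|g(x_i)-h(x_i)|>\gamma$ for $i\in K$ and $g(x_i)=h(x_i)$ for $i\notin K$. The \emph{$\gamma$-graph dimension} $d_\gamma$ is the greatest length of a sequence shattered with some witness.
\end{definition}

Our main result is a new proof of Theorem~3.11 of \citet{HLZ26}, in the following explicit form.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
Fix $\gamma\in(0,1)$, a class $\cH\subseteq[0,1]^{\cX}$ of $\gamma$-graph dimension $d_\gamma$, an interpolator $\cA$ for $\cH$, and a distribution $\cD$ realizable by $\cH$. For $n\ge1$ and independent $\rS_1,\rS_2,\rS_3\sim\cD^n$, put
\[
M(x)=\median\bigl(\cA(\rS_1)(x),\cA(\rS_2)(x),\cA(\rS_3)(x)\bigr).
\]
Then $\e[\ls_{\cD}^{\gamma}(M)]\le 12\,d_\gamma/n$.
\end{restatable}

\paragraph{Proof overview Theorem~\ref{thm:main}:}
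Let $p(z)$ be the probability that one interpolator errs by more than $\gamma$ on the example $z$. The expected loss of $M$ is at most $3\int p^2\dd\cD$. Fix a region $R$ and a sample of size $n$, and count the sets $I\subseteq[n]$ with the following property: the examples indexed by $I$ lie in $R$, and once they are replaced by fresh examples, the interpolator errs on all of them. The expected number of such sets is at least $(1+\int_Rp\dd\cD)^n$. The interpolator is exact on every example that was kept, so these sets form a family of VC dimension at most $d_\gamma$. Their expected number is therefore at most $t^{-d_\gamma}(1+t\,\cD(R))^n$ for every $t\in(0,1]$. For $R=\{p>t\}$, the two bounds give
\[
\int(p-t)_+\dd\cD\le\frac{2d_\gamma}{n}\ln\frac1t .
\]
Integrating over $t$ yields $\int p^2\dd\cD\le4d_\gamma/n$.

\medskip
The count controls an exponential moment, so it remains useful after conditioning on a rare event. This leads to our second result.

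\begin{restatable}{theorem}{thmhighprob}\label{thm:highprob}
In the setting of Theorem~\ref{thm:main}, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\ls_{\cD}^{\gamma}(M)\le 49\,\frac{d_\gamma+\lceil\ln(1/\delta)\rceil}{n}.
\]
\end{restatable}

For a $\{0,1\}$-valued class, $d_\gamma$ is the VC dimension and $M$ is the majority vote, so this recovers the theorem of \citet{RZ26}. The proof gives their moment bound for the overlap of two error sets (their Proposition~2.2) with the constant $6$ in place of $62400$.

\paragraph{Proof overview Theorem~\ref{thm:highprob}:}
Following \citet{RZ26}, we express the $q$-th moment of the overlap through the probability of erring on $q$ test examples, and integrate out one test example at a time. Conditioning on an event of probability $\beta$ adds $(2/n)\ln(1/\beta)$ to the bound on $\int(p-t)_+\dd\cD$. They carry such logarithms in a potential function. We instead absorb each one by lowering the exponent by $1/(2q)$, so that over $q$ steps it moves from $2$ to $3/2$. The details are in Appendix~\ref{sec:proofhighprob}.

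\medskip
To make the claim of optimality self-contained, we also record the two matching lower bounds of \citet[Theorems~3.5 and~3.8]{HLZ26}.

\begin{theorem}\label{thm:lower}
Let $\gamma\in(0,1)$, $d\ge2$, $0<\eps<1/4$ and $n\le d/(32\eps)$.
\begin{enumerate}
\item[(a)] Every class of $\gamma$-graph dimension $d$ has an interpolator $\cA$ and a realizable $\cD$ with the following property. If a learner runs $\cA$ on sequences of examples taken from $\rS\sim\cD^n$, and at each point outputs one of the resulting predictions, then its expected cutoff loss exceeds $\eps$.
\item[(b)] Some class $\cH$ of $\gamma$-graph dimension $d$ has the following property. If a learner given $n$ examples selects at most $m<\infty$ members of $\cH$, and at each point predicts between their minimum and maximum, then its expected cutoff loss exceeds $\eps$ on some realizable $\cD$.
\end{enumerate}
\end{theorem}

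Appendix~\ref{sec:lower} gives a brief verification. The constructions are theirs, with the distribution of \citet{EHKV89}, and we claim no novelty for them. We do not revisit their separations between aggregation, proper learning and general learning.

\appendix

\section{Definitions}\label{sec:definitions}

Write $\cZ=\cX\times[0,1]$, $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. A distribution $\cD$ on $\cZ$ is \emph{realizable} by $\cH$ if some $h^\star\in\cH$ satisfies $h^\star(\rx)=\ry$ almost surely for $(\rx,\ry)\sim\cD$. An \emph{interpolator} is a map $\cA$ from finite sequences of examples to $\cH$ such that, whenever $S$ is labeled by a member of $\cH$, we have $\cA(S)(x)=y$ for every $(x,y)$ in $S$. It may depend on the order of $S$. Its \emph{error set} is
\[
E(S)=\{(x,y)\in\cZ:|\cA(S)(x)-y|>\gamma\}.
\]
As usual, we assume that $\{(S,z):z\in E(S)\}$ is measurable, so that the expectations below are defined.

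A family $\cF$ of subsets of $V$ \emph{shatters} $J\subseteq V$ if every subset of $J$ equals $I\cap J$ for some $I\in\cF$.

\begin{lemma}[\citealp{sauer72,shelah72}]\label{lem:sauer}
If a family $\cF$ of subsets of a finite set $V$ shatters no set with more than $d$ elements, then $|\cF|\le\sum_{j=0}^{d}\binom{|V|}{j}$.
\end{lemma}

\section{Upper Bounds}\label{sec:upper}

Throughout this section $d=d_\gamma$, which we may assume to be finite, and $\rS\sim\cD^n$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

We recall the statement.

\thmmain*

We deduce it from the following counting inequality, which is proved in Appendix~\ref{sec:proofcount}.

\begin{lemma}\label{lem:count}
In the setting of Theorem~\ref{thm:main}, for every measurable $R\subseteq\cZ$ and every $t\in(0,1]$,
\[
\e\Bigl[\bigl(1+\cD(R\cap E(\rS))\bigr)^n\Bigr]\le t^{-d}\bigl(1+t\,\cD(R)\bigr)^n .
\]
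\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The median of three numbers lies between any two of them, so it is within $\gamma$ of the label whenever two of them are. Hence
\begin{equation}\label{eq:pairs}
\ls_{\cD}^{\gamma}(M)\le\sum_{1\le i<j\le3}\cD\bigl(E(\rS_i)\cap E(\rS_j)\bigr).
\end{equation}
Let $p(z)=\p[z\in E(\rS)]$. By independence, each of the three terms has expectation $\int p^2\dd\cD$.

Fix $t\in(0,1]$ and put
\[
R=\{z:p(z)>t\},\qquad a=\int_Rp\dd\cD=\e\bigl[\cD(R\cap E(\rS))\bigr],\qquad b=t\,\cD(R).
\]
Jensen's inequality and Lemma~\ref{lem:count} give $(1+a)^n\le t^{-d}(1+b)^n$. Since $0\le b\le a\le1$ and $\ln(1+u)$ has derivative at least $1/2$ on $[0,1]$,
\begin{equation}\label{eq:excess}
\int(p-t)_+\dd\cD=a-b\le2\ln\frac{1+a}{1+b}\le\frac{2d}{n}\ln\frac1t .
\end{equation}
Now integrate over $t$. As $\int_0^1(p-t)_+\dd t=p^2/2$ and $\int_0^1\ln(1/t)\dd t=1$, we get $\int p^2\dd\cD\le4d/n$. By \eqref{eq:pairs}, $\e[\ls_{\cD}^{\gamma}(M)]\le12d/n$.
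\end{proof}

\subsection{Proof of Lemma~\ref{lem:count}}\label{sec:proofcount}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Write $\rS=(\rz_1,\dots,\rz_n)$ with $\rz_i=(\rx_i,h^\star(\rx_i))$, and let $(\rz_1',\dots,\rz_n')$ be an independent copy. For $I\subseteq[n]$, let $\rS^I$ be $\rS$ with $\rz_i$ replaced by $\rz_i'$ for each $i\in I$. We count the family
\[
\cF=\bigl\{I\subseteq[n]:\ \rz_i\in R\cap E(\rS^I)\text{ for all }i\in I\bigr\}.
\]
For fixed $I$, the sample $\rS^I$ has law $\cD^n$ and is independent of $(\rz_i)_{i\in I}$. Therefore
\[
\e|\cF|=\sum_{I\subseteq[n]}\e\Bigl[\cD(R\cap E(\rS))^{|I|}\Bigr]=\e\Bigl[\bigl(1+\cD(R\cap E(\rS))\bigr)^n\Bigr].
\]

On the other hand, let $I\in\cF$. The hypothesis $\cA(\rS^I)$ differs from $h^\star$ by more than $\gamma$ at $\rx_i$ for $i\in I$. It equals $h^\star$ at $\rx_i$ for $i\notin I$, because $\rz_i$ is then an entry of $\rS^I$. So if $\cF$ shatters $J$, then $\cH$ $\gamma$-graph shatters $(\rx_i)_{i\in J}$ with witness $h^\star$, and $|J|\le d$. All members of $\cF$ are subsets of $V=\{i:\rz_i\in R\}$, so Lemma~\ref{lem:sauer} and $t\le1$ give
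\[
|\cF|\le\sum_{j=0}^{d}\binom{|V|}{j}t^{j-d}\le t^{-d}(1+t)^{|V|}.
\]
Each index lies in $V$ independently with probability $\cD(R)$, so $\e[(1+t)^{|V|}]=(1+t\,\cD(R))^n$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:highprob}}\label{sec:proofhighprob}

We again begin with the statement.

\thmhighprob*

\begin{proof}[Proof of Theorem~\ref{thm:highprob}]
Let $q=\lceil\ln(1/\delta)\rceil\ge1$ and $c=6(d+q)/n$. For $1\le k\le q$ define
\[
p_k(z_1,\dots,z_k)=\p[z_1,\dots,z_k\in E(\rS)],
\]
and set $p_0=1$. We claim that for every $r\in[3/2,2]$ and all $z_1,\dots,z_{k-1}$,
\begin{equation}\label{eq:step}
\int p_k(z_1,\dots,z_{k-1},z)^r\dd\cD(z)\le c\,p_{k-1}(z_1,\dots,z_{k-1})^{r-1/(2q)}.
\end{equation}

Let $B$ be the event that $z_1,\dots,z_{k-1}\in E(\rS)$, and let $\beta=\p[B]$. If $\beta=0$, both sides of \eqref{eq:step} vanish. Otherwise put $\alpha(z)=\p[z\in E(\rS)\mid B]$, so that the left side equals $\beta^r\int\alpha^r\dd\cD$. For $t\in(0,1]$ and $R=\{\alpha>t\}$, Jensen's inequality conditional on $B$ and Lemma~\ref{lem:count} give
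\[
\beta\Bigl(1+\int_R\alpha\dd\cD\Bigr)^n\le\e\Bigl[\bigl(1+\cD(R\cap E(\rS))\bigr)^n\Bigr]\le t^{-d}\bigl(1+t\,\cD(R)\bigr)^n .
\]
Taking logarithms as in \eqref{eq:excess},
\[
\int(\alpha-t)_+\dd\cD\le\frac2n\Bigl(d\ln\frac1t+\ln\frac1\beta\Bigr).
\]
Multiply by $r(r-1)t^{r-2}$ and integrate over $t\in(0,1]$. Against this weight, $(\alpha-t)_+$ integrates to $\alpha^r$, $\ln(1/t)$ integrates to $r/(r-1)\le3$, and $1$ integrates to $r\le2$. Thus
\[
\int\alpha^r\dd\cD\le\frac6n\Bigl(d+\ln\frac1\beta\Bigr)\le c\,\beta^{-1/(2q)} .
\]
The last step holds because $u=\beta^{-1/(2q)}$ satisfies $u\ge1$ and $\ln(1/\beta)=2q\ln u\le qu$. This proves \eqref{eq:step}.

Apply \eqref{eq:step} for $k=q,q-1,\dots,1$ in turn, with $r=3/2+k/(2q)$. By Fubini's theorem and the independence of $\rS_1$ and $\rS_2$,
\[
\e\Bigl[\cD\bigl(E(\rS_1)\cap E(\rS_2)\bigr)^q\Bigr]=\int p_q^2\dd\cD^q\le c^q\,p_0^{3/2}=c^q .
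\]
By \eqref{eq:pairs} and Minkowski's inequality, $\e[\ls_{\cD}^{\gamma}(M)^q]\le(3c)^q$. Markov's inequality now gives $\p[\ls_{\cD}^{\gamma}(M)>3ec]\le e^{-q}\le\delta$, and $3ec\le49(d+q)/n$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In both parts we choose examples $z_1,\dots,z_d$, and $\cD$ outputs $z_i$ for a random index $i$. The index $1$ has probability $1-4\eps$, and every other index has probability $w=4\eps/(d-1)$. Each $i\ge2$ is missed by all $n$ draws with probability at least
\[
1-nw\ge1-\frac{d}{8(d-1)}\ge\frac34 .
\]
So the missed indices have expected total probability at least $3\eps$.

(a) Let $(x_1,\dots,x_d)$ be shattered with witness $h$, and put $z_i=(x_i,h(x_i))$. On a sequence of these examples, let $\cA$ return a hypothesis that equals $h$ at the $x_i$ that occur and differs from $h$ by more than $\gamma$ at the other $x_i$. On other sequences let it interpolate arbitrarily. If $i$ is missed, then every run of $\cA$ errs on $z_i$, and so does the learner. Its expected loss is at least $3\eps$.

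(b) Give each of the countably many sets $A\subseteq\mathbb{N}$ with $|A|\le d$ its own value $\gamma_A\in(\gamma,1]$. Let $h_A$ equal $0$ on $A$ and $\gamma_A$ elsewhere, and let $\cH$ consist of these functions. A set $A$ of size $d$ is shattered with witness $h_A$, using the $h_B$ with $B\subseteq A$. On more than $d$ distinct points, a witness $h_A$ takes the value $\gamma_A$ somewhere. No other hypothesis agrees with it there, so the points are not shattered. Hence $\cH$ has $\gamma$-graph dimension $d$.

Draw $x_1,\dots,x_d$ independently and uniformly from $[2md]$ and put $z_i=(x_i,0)$. Then $h_{\{x_1,\dots,x_d\}}$ realizes $\cD$. The selected hypotheses have at most $md$ zeros in total, and at every other point the learner predicts more than $\gamma$. Condition on the $n$ drawn indices. If $i$ is missed, then $x_i$ is independent of the sample, so it avoids these zeros with probability at least $1/2$. Averaged over $x_1,\dots,x_d$, the expected loss is thus at least $3\eps/2$, and some fixed choice of them does at least as badly.
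\end{proof}

\end{document}
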